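# ESTIMATION OF THE DISTRIBUTION OF A REGRESSION QUANTILE, UNIFORMLY OVER ALL DESIGNS, WHEN THE ERRORS ARE I.I.D. WITH A SMOOTH DENSITY

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the distribution of a regression quantile in a linear model with $n$ observations, $p$ regressors, i.i.d. errors and an arbitrary non-random design of full rank. For integrable errors with a positive continuous density, we bound the effect of a change of the error density on this distribution. The bound involves the design only through a factor $p^{1/2}$. As an application, smoothed residual bootstraps are shown to be consistent in total variation, uniformly over all designs. This holds for $p=o(n^{1/2})$ if the density has one derivative, and for $p=o(n^{2/3})$ if it has two, under integrability conditions which include a fourth moment in the second case. For the least absolute deviations estimator, no procedure can enlarge either range by more than a power of $\log n$.

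**Keywords:** Least absolute deviations, regression quantiles, leverage, bootstrap, Hellinger distance.

**AMS subject classification:** 62E17, 62G09, 62J05.

**1. Introduction.** Let $z_1,\dots,z_n$ be non-random vectors which span $\mathbb R^p$. We call the matrix $Z$ with rows $z_j'$ a design. Let $0<\tau<1$. Let $U_1,\dots,U_n$ be i.i.d. r.v.'s with density $f$ and distribution function $F$, where $F(0)=\tau$, and let $\bar F=1-F$. We observe

$$Y_j=z_j'\theta_0+U_j,\qquad 1\le j\le n. \tag{1.1}$$

Let $\rho(u)=\max(\tau u,(\tau-1)u)$. The regression quantile $\hat\theta$ is the minimizer of $\sum_j\rho(Y_j-z_j'\theta)$. If there are several minimizers, we take the first one in the lexicographic order. For $\tau=1/2$, this is the least absolute deviations (LAD) estimator. The error $\hat\eta:=\hat\theta-\theta_0$ minimizes

$$Q(\eta):=\sum_{j=1}^n\rho(U_j-z_j'\eta). \tag{1.2}$$

So, its law depends only on $Z$ and $f$. We denote this law by $\Lambda_Z(f)$.

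If $p$ is fixed and the largest leverage $\max_jz_j'(Z'Z)^{-1}z_j$ tends to zero, then $\Lambda_Z(f)$ is approximately normal and involves $f$ only through $f(0)$ (see Pollard, 1991). Arcones (1999, Section 3) removed the leverage condition for certain designs with $p=1$. In his theorem, the limit of (1.2) is a Gaussian process plus a random series, which has one term for each observation that is not negligible. The limit law of $\hat\eta$ is then in general not normal, and it involves the whole of $f$. For a general sequence of designs there need not be any limit law.

This leaves the question of whether inference from $\hat\theta$ is possible with no condition on the design. We show that it is, and we find, up to a logarithmic factor, how many regressors can be allowed when the whole law is to be estimated. We use the Hellinger and total variation distances

$$H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2,\qquad \|P-P'\|=\sup_A|P(A)-P'(A)|\le H(P,P').$$

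In Section 2, we prove that if $f$ is positive and continuous and $E|U_1|<\infty$, then

$$H^2(\Lambda_Z(f),\Lambda_Z(g))\le C\,p\,\Big(H^2(f,g)+\sup_{|t|\le1}|g(t)-f(t)|^2\Big), \tag{1.3}$$

for each density $g$ with $\tau$-quantile zero. The constant $C$ does not depend on $n$, $p$, $Z$ or $g$. The bound for $n$ arbitrary statistics of the sample would have $n$ in place of $p$. In Sections 3 and 4, we consider the following classes of densities:

DEFINITION 1.1. *Let $s\in\{1,2\}$ and let $K\ge1$. Given a density $f$ with $f,\dots,f^{(s-1)}$ locally absolutely continuous, let*

$$f^*(t)=\operatorname*{ess\,sup}_{|y|\le1}\sum_{l=0}^s|f^{(l)}(t+y)|.$$

*We say that $f\in\mathcal F_s(K)$ if $F(0)=\tau$ and:*

*(i) $f(t)\ge K^{-1}e^{-Kt^2}$ and $f^*(t)\le K$, for each $t$.*

*(ii) $\int (f^*)^2/f\le K$ and $\int(1+|t|)^3f'(t)^2/f(t)\,dt\le K$.*

*(iii) $E|U_1|^{1+1/K}\le K$ if $s=1$, and $EU_1^4\le K$ if $s=2$.*

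After a shift, and for $K$ large, the normal and logistic densities belong to both classes. The Laplace density, and Student's densities with more than one degree of freedom, belong to $\mathcal F_1(K)$.

In Section 3, we construct from residuals an estimator $\hat f$ such that $\|\Lambda_Z(\hat f)-\Lambda_Z(f)\|\to0$ in probability, uniformly over $f\in\mathcal F_s(K)$ and over all designs, provided that $p=o(n^{s/(s+1)})$. This gives asymptotically exact confidence intervals for every contrast, and confidence balls in every norm. In Section 4, we show for $\tau=1/2$ that no estimator of $\Lambda_Z(f)$ has this property if $p\le n/2$ and $p/(n\log n)^{s/(s+1)}\to\infty$.

Regression with many parameters has been studied since Huber (1973). Normal approximations for regression quantiles with regular designs were obtained by Welsh (1989) and He and Shao (2000), when $p^3/n\to0$ up to logarithms. He, Pan, Tan and Zhou (2023) allow $p^{8/3}/n\to0$ for a smoothed estimator, and Chiang, Galvao, Wei and Wu (2026) treat two-way panels. The smoothed residual bootstrap for the LAD estimator, with fixed $p$ and regular designs, is due to De Angelis, Hall and Young (1993). For smooth losses, see Mammen (1989) and Lei, Bickel and El Karoui (2018). All these results restrict the design. Chernozhukov, Hansen and Jansson (2009) give finite sample confidence regions for any design by inverting a sign statistic. Their regions do not estimate the law of $\hat\theta$, and their projections on contrasts are conservative.

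The closest precedent for (1.3) that we know is for least squares. There, linearity gives a bound in the Mallows distance which is free of the design (Bickel and Freedman, 1983). Our proof uses no linear approximation. It starts from the exact density of Koenker and Bassett (1978), which was also used by Portnoy (2012). This density is a product over the observations, like the law of the transcript of a communication protocol. Hence, an inequality of Jayram (2009) applies to it. That inequality was brought into statistics by Braverman, Garg, Ma, Nguyen and Woodruff (2016). It reduces (1.3) to changing the law of one error at a time, and we show that these changes add up to $O(p)$ for every design.

**2. Dependence on the error distribution of a regression quantile with an arbitrary design.** In this section, we prove (1.3) in a slightly stronger form. The supremum is replaced by an average, which saves a logarithm in the applications.

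THEOREM 2.1. *With the above notation, suppose that:*

*(i) $F(0)=\tau$ and $E|U_1|<\infty$.*

*(ii) For each $x<\infty$, $\inf_{|t|\le x}f(t)>0$.*

*Then, there exists a constant $C$, depending only on $f$ and $\tau$, with the following property. For each $n$, each $p$ and each design $Z$, there exists a probability density $\nu$ on $[-1,1]$ such that*

$$H^2(\Lambda_Z(f),\Lambda_Z(g))\le C\,p\,\Big(H^2(f,g)+\int_{-1}^1(g-f)^2\,\nu\Big), \tag{2.1}$$

*for each density $g$ with $\int_{-\infty}^0g=\tau$. One constant $C=C(K,\tau)$ serves for all $f\in\mathcal F_s(K)$.*

The proof is divided into three lemmas. Let $y_j=z_j'\hat\eta$, let $\sigma_j=\operatorname{sign}(U_j-y_j)\in\{-1,0,1\}$ and let $\sigma=(\sigma_1,\dots,\sigma_n)$. For any vector of signs $\sigma$ and $d\in\mathbb R^p$, define

$$\Gamma_\sigma(d)=\sum_{j:\sigma_j=0}\rho(-z_j'd)-\sum_{j:\sigma_j\ne0}\rho'(\sigma_j)z_j'd.$$

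We say that $\sigma$ is optimal if, for each $d\ne0$, either $\Gamma_\sigma(d)>0$, or $\Gamma_\sigma(d)=0$ and $d$ is lexicographically positive. If $\sigma$ is the vector of signs of $U_j-z_j'\eta$, then $Q(\eta+d)-Q(\eta)\ge\Gamma_\sigma(d)$, with equality for $d$ small. Since $\Gamma_\sigma$ is positively homogeneous,

$$\hat\eta=\eta\ \text{ if and only if the vector of signs of }U_j-z_j'\eta\text{ is optimal.} \tag{2.2}$$

LEMMA 2.2. *Let $U_1,\dots,U_n$ be independent, with arbitrary densities $f_j$ and distribution functions $F_j$. Then:*

*(i) With probability one, exactly $p$ of the $\sigma_j$ are zero. There exists a measure $\mu$, depending only on $Z$ and $\tau$, with respect to which $(\hat\eta,\sigma)$ has density $\prod_jq_j(z_j'\eta,\sigma_j)$, where*

$$q_j(t,-1)=F_j(t),\qquad q_j(t,0)=f_j(t),\qquad q_j(t,1)=1-F_j(t).$$

*(ii) Given $(\hat\eta,\sigma)$, the $U_j$ with $\sigma_j\ne0$ are independent. Each one has the law $F_j$ conditioned on the half line $\{u:\operatorname{sign}(u-y_j)=\sigma_j\}$.*

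*(iii) For each $j$, there exist $-\infty\le\alpha_j\le\beta_j\le\infty$, which are functions of $\{U_i:i\ne j\}$, such that*

$$(\sigma_j,y_j)=\begin{cases}(-1,\alpha_j)&\text{if }U_j<\alpha_j,\\ (0,U_j)&\text{if }\alpha_j\le U_j\le\beta_j,\\ (1,\beta_j)&\text{if }U_j>\beta_j.\end{cases}$$

*As a function of $U_j$, $(\hat\eta,\sigma)$ is constant on each of the two half lines.*

PROOF. Let $\sigma$ be optimal and let $B=\{j:\sigma_j=0\}$. If some $d\ne0$ were orthogonal to all the $z_j$, $j\in B$, then $\Gamma_\sigma(d)=-\Gamma_\sigma(-d)$. Both numbers would be zero, and both $d$ and $-d$ would be lexicographically positive. So, these $z_j$ span $\mathbb R^p$. The event that $p+1$ errors are fitted exactly is null. Hence, a.s. $|B|=p$ and the submatrix $Z_B$ is invertible.

For such a $\sigma$, (2.2) says that $\sigma$ occurs if and only if $\operatorname{sign}(U_j-z_j'Z_B^{-1}U_B)=\sigma_j$ for each $j\notin B$. In that case, $\hat\eta=Z_B^{-1}U_B$. Given $U_B$, this is a product event. This proves (ii). It also proves (i), with $\mu$ equal to $|\det Z_B|\,d\eta$ on each optimal $\sigma$ with $|B|=p$.

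As to (iii), fix $U_i$ for $i\neq j$. Suppose that $\sigma_j=1$ for some value of $U_j$, and let $\beta_j$ be the corresponding $y_j$. By (2.2), $(\hat\eta,\sigma)$ is the same for all $U_j>\beta_j$. Two such half lines intersect, so they coincide. If there is no such value, let $\beta_j=\infty$. We define $\alpha_j$ similarly. The two half lines are disjoint, and $\sigma_j=0$ outside them. $\square$

The next lemma is the inequality of Jayram (2009). We include its proof, since the original is stated for finite protocols.

LEMMA 2.3. *For $A\subset\{1,\dots,n\}$, let $P_A$ be the law of $(\hat\eta,\sigma)$ when the errors are independent, with density $g$ for $j\in A$ and density $f$ for $j\notin A$. Let $D(A)=H^2(P_\emptyset,P_A)$. Then,*

$$D(\{1,\dots,n\})\le4\sum_{j=1}^nD(\{j\}).$$

PROOF. Let $v_A=(dP_A/d\mu)^{1/2}$, a unit vector in $L_2(\mu)$. If $A$ and $A'$ are disjoint, Lemma 2.2(i) gives that $v_Av_{A'}=v_\emptyset v_{A\cup A'}$. So, $\|v_A-v_{A'}\|_2^2=D(A\cup A')$. Hence, for disjoint sets $A_1,\dots,A_k$,

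$$\sum_{i<l}D(A_i\cup A_l)=\sum_{i<l}\|v_{A_i}-v_{A_l}\|_2^2\le k\sum_i\|v_{A_i}-v_\emptyset\|_2^2=k\sum_iD(A_i).$$

If $k$ is even, a random perfect matching contains each pair with probability $1/(k-1)$. So, the sets can be merged in pairs in such a way that the sum of the values of $D$ is multiplied by at most $k/(k-1)$. We start with the singletons, adding empty sets to make $k$ a power of two, and merge until one set is left. The total factor is at most $\prod_{l\ge1}(1-2^{-l})^{-1}<4$. $\square$

By Lemma 2.2(iii), the estimator sees $U_j$ only after censoring it to the window $[\alpha_j,\beta_j]$. The following lemma says that, for any design, these windows are close to zero on the whole.

LEMMA 2.4. *Under the conditions of Theorem 2.1,*

$$V:=\sum_{j=1}^nE[\min(\alpha_j^2,1)+\min(\beta_j^2,1)]\le Cp\quad\text{and}\quad \sum_{j=1}^nE[\min(y_j^2,1)]\le Cp,$$

*where $C$ depends only on $f$ and $\tau$, and is uniform over $\mathcal F_s(K)$.*

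PROOF. Let $c_0=\inf_{|t|\le1}f(t)$, let $c_1=\min(F(-1),\bar F(1))$ and let

$$S=\sum_{j=1}^nE[y_j(F(y_j)-\tau)].$$

Since $Q(\hat\eta)\le Q(0)$, each $y_j$ is integrable. If $U_j>1$, then $\min(y_j^2,1)=\min(\beta_j^2,1)$. If $U_j<-1$, then $\min(y_j^2,1)=\min(\alpha_j^2,1)$. Since $U_j$ is independent of $(\alpha_j,\beta_j)$,

$$c_0c_1V\le c_0\sum_jE[\min(y_j^2,1)]\le S. \tag{2.3}$$

Let $b_j=\rho(y_j)$ if $\sigma_j=0$, and let $b_j=\rho'(\sigma_j)y_j$ otherwise. Then, $\sum_jb_j=\Gamma_\sigma(-\hat\eta)\ge0$. So,

$$S\le\sum_jE[y_j(F(y_j)-\tau)+b_j].$$

Let $\Phi(t)=tF(t)\bar F(t)$, which vanishes at $\pm\infty$. By Lemma 2.2(iii), the expectation of the $j$-th term, given the other errors, is

$$\Phi(\beta_j)-\Phi(\alpha_j)+\int_{\alpha_j}^{\beta_j}\big(t(F(t)-\tau)+\rho(t)\big)f(t)\,dt.$$

We have that $\Phi'=F\bar F+t(\bar F-F)f$. Thus, the last expression is the integral over $[\alpha_j,\beta_j]$ of a function which equals $F\bar F+t\bar Ff$ for $t>0$, and $F\bar F+|t|Ff$ for $t<0$. Therefore,

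$$S\le\int\kappa(t)M(t)\,dt,\qquad\text{where }\ \kappa=F\bar F+|t|f,\quad M(t)=\sum_j\Pr\{\alpha_j\le t\le\beta_j\}.$$

By Lemma 2.2(i) and (iii),

$$\int fM=\sum_j\Pr\{\sigma_j=0\}=p. \tag{2.4}$$

We also have that $M(t)\le V$ for $|t|>1$. Take $t_0\ge1$ such that

$$\int_{|t|>t_0}\kappa\le2E[|U_1|I_{|U_1|>t_0}]\le2^{-1}c_0c_1.$$

Then, by (2.3) and (2.4),

$$S\le p\sup_{|t|\le t_0}\frac{\kappa(t)}{f(t)}+2^{-1}c_0c_1V\le p\Big(t_0+\frac1{\inf_{|t|\le t_0}f(t)}\Big)+2^{-1}S.$$

Since $S<\infty$, the claim follows from (2.3). All the constants used are uniform over $\mathcal F_s(K)$. $\square$

PROOF OF THEOREM 2.1. Let $G$ be the distribution function of $g$ and let $\bar G=1-G$. By Lemma 2.2(iii), $(\hat\eta,\sigma)$ is a function of $\{U_i:i\ne j\}$ and of the censored value of $U_j$. The Hellinger distance does not increase under measurable maps. So, $D(\{j\})\le E[D_j]$, where the expectation is under $f$ and

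$$D_j=\big(F(\alpha_j)^{1/2}-G(\alpha_j)^{1/2}\big)^2+\int_{\alpha_j}^{\beta_j}(f^{1/2}-g^{1/2})^2+\big(\bar F(\beta_j)^{1/2}-\bar G(\beta_j)^{1/2}\big)^2.$$

For the same reason, $D_j\le H^2(f,g)$.

Let $E_j=\{-1\le\alpha_j\le\beta_j\le1\}$. Then, $\sum_j\Pr(E_j^c)\le V$. Let $J(x)$ be the interval with end points $0$ and $x$. Since $F(0)=G(0)$, we have that $(F(x)-G(x))^2\le|x|\int_{J(x)}(g-f)^2$. Using that $(a^{1/2}-b^{1/2})^2\le(a-b)^2/a$, we get that, in $E_j$, $D_j\le\int_{-1}^1(g-f)^2w_j$, where

$$w_j=c_0^{-1}I_{[\alpha_j,\beta_j]}+c_1^{-1}|\alpha_j|I_{J(\alpha_j)}+c_1^{-1}|\beta_j|I_{J(\beta_j)}.$$

Let $w=\sum_jE[w_jI_{E_j}]$. This function does not depend on $g$. By (2.4), $\int_{-1}^1w\le c_0^{-2}p+c_1^{-1}V$. By Lemma 2.3,

$$H^2(\Lambda_Z(f),\Lambda_Z(g))\le4\sum_jE[D_j]\le4VH^2(f,g)+4\int_{-1}^1(g-f)^2w.$$

Now, (2.1) follows from Lemma 2.4, taking $\nu$ proportional to $w$ (or arbitrary, if $w=0$). $\square$

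The factor $p$ in (2.1) cannot be improved: if $n=p$ and $Z$ is the identity, then $\Lambda_Z(f)$ is a product of $p$ copies of $f$. The integral cannot be omitted either. For the sample quantile, the limit variance is $\tau(1-\tau)/f(0)^2$, and $g(0)$ can be $2f(0)$ with $H(f,g)$ arbitrarily small. Observe that $g$ needs no smoothness, positivity or moments. This is what allows us to take for $g$ a histogram.

**3. An application to the bootstrap.** In this section, we estimate $f$ from residuals $r_j$. Their definition depends on $s$.

For $s=1$, we take the ordinary residuals $r_j=Y_j-z_j'\hat\theta$, $1\le j\le n$.

For $s=2$, we use prediction errors. Let $x_1',\dots,x_n'$ be the rows of a matrix whose columns form a basis of the span of $(1,\dots,1)'$ and the columns of $Z$. Let $q\le p+1$ be the number of these columns. Choose $I\subset\{1,\dots,n\}$, of size $\lceil n/2\rceil$, maximizing $\det\sum_{i\in I}x_ix_i'$. Fit least squares on $I$, with regressors $x_i$, and let $e_j$, $j\notin I$, be the prediction errors. Let $r_j=e_j-\hat e$, $j\notin I$, where $\hat e$ is the smallest sample $\tau$-quantile of the $e_j$.

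Let $m=\lceil n^{1/3}\rceil$, let $\chi(t)=1-(1+t)^{-1/2}$, and let

$$I_k=\{t>0:(k-1)/m<\chi(t)\le k/m\},\qquad1\le k\le m.$$

The histogram of $N$ positive numbers is the density on $(0,\infty)$ which equals $m\chi'(t)N_k/N$ on $I_k$, where $N_k$ of the numbers are in $I_k$. If $N=0$, we take $\chi'$. Let $\hat g_+$ be the histogram of the positive residuals, and let $\hat g_-$ be that of the absolute values of the negative ones. Define

$$\hat f(t)=(1-\tau)\hat g_+(t)I_{t>0}+\tau\hat g_-(-t)I_{t<0}. \tag{3.1}$$

This density has $\tau$-quantile zero. The bootstrap consists of drawing $n$ errors from $\hat f$ and minimizing (1.2) with these errors. The conditional law of the minimizer is $\Lambda_Z(\hat f)$.

From now on, $C$ denotes constants which depend only on $K$ and $\tau$. The next lemma gives the risk of the histogram of shifted errors.

LEMMA 3.1. *Let $f\in\mathcal F_s(K)$, let $m\ge5$ and let $y_1,\dots,y_N$ be real numbers. Let $\hat g$ be the histogram of $N$ independent r.v.'s with densities $f(t+y_j)/\bar F(y_j)$, $t>0$. Let $g_0(t)=f(t)/(1-\tau)$, $t>0$. Define*

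$$\epsilon_1=\frac1N\sum_j\min(|y_j|,1),\qquad \epsilon_2=\frac1N\Big|\sum_jy_jI_{|y_j|\le1}\Big|+\frac1N\sum_j\min(y_j^2,1),$$

$$\delta=\frac1N\sum_jI_{|y_j|>1},\qquad\delta^*=\frac1N\sum_jI_{|y_j|>1}\min(m,1/\bar F(y_j)).$$

*Suppose that $\delta^*\le1$. Then,*

$$E[H^2(\hat g,g_0)]+\sup_{0<t\le1}E[(\hat g(t)-g_0(t))^2]\le C\big(m/N+m^{-2}+\epsilon_s^2+\delta+(\delta^*)^2\big).$$

PROOF. Write the average of the $N$ densities as $\bar g=g_1+g_2$, where $g_1$ collects the terms with $|y_j|\le1$. On $[-1,1]$, the function $y\mapsto f(t+y)/\bar F(y)$ and its derivatives up to order $s$ are bounded by $Cf^*(t)$. Since $\delta\le\epsilon_s$, Taylor's formula gives that

$$|g_1-g_0|\le C\epsilon_sf^*. \tag{3.2}$$

Hence,

$$H^2(\bar g,g_0)\le2\int g_2+2\int(g_1-g_0)^2/g_0\le2\delta+C\epsilon_s^2.$$

Let $\mathcal Tg(t)=m\chi'(t)\int_{I_k}g$ for $t\in I_k$. Then, $E[\hat g]=\mathcal T\bar g$ and $H(\mathcal T\bar g,\mathcal Tg_0)\le H(\bar g,g_0)$. If $\pi_k=\int_{I_k}\bar g$, then

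$$E[H^2(\hat g,\mathcal T\bar g)]\le\sum_{k:\pi_k>0}\operatorname{Var}(N_k/N)/\pi_k\le m/N.$$

Consider $v=(g_0/\chi')^{1/2}$ as a function of $x=\chi(t)$. On each cell, $(\mathcal Tg_0/\chi')^{1/2}$ is the quadratic mean of $v$. The squared $L_2$ distance from a nonnegative function to its quadratic mean is at most twice the squared distance to its mean. So, by the Poincaré inequality on each cell,

$$H^2(\mathcal Tg_0,g_0)\le\frac2{m^2}\int_0^1\Big(\frac{dv}{dx}\Big)^2dx=\frac2{m^2}\int_0^\infty(1+t)^3\Big(\frac{f'(t)}{f(t)}+\frac3{2(1+t)}\Big)^2g_0(t)\,dt\le\frac C{m^2}.$$

The first bound follows by the triangle inequality.

Now, let $0<t\le1$. The cell of $t$ is contained in $(0,3]$ and has length at most $16/m$. Since $g_0/\chi'$ is Lipschitz on $[0,3]$, $|\mathcal Tg_0(t)-g_0(t)|\le C/m$. By (3.2), $|\mathcal Tg_1(t)-\mathcal Tg_0(t)|\le C\epsilon_s$. For any density $g$, $\mathcal Tg(t)\le\min(m,8\sup g)$. So, $\mathcal Tg_2(t)\le C\delta^*$. In particular, $\mathcal T\bar g(t)\le C$, and

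$$\operatorname{Var}(\hat g(t))\le m\chi'(t)\mathcal T\bar g(t)/N\le Cm/N.$$

This gives the second bound. $\square$

THEOREM 3.2. *Let $s\in\{1,2\}$. For each $n$, let $Z$ be a design with $p=p_n$ columns, let $\theta_0\in\mathbb R^p$, and let $f=f_n$ be the density of the errors in (1.1). Suppose that:*

*(i) $f_n\in\mathcal F_s(K)$, for some fixed $K$.*

*(ii) $p_n=o(n^{s/(s+1)})$.*

*Then, with $\hat f$ as in (3.1),*

$$\|\Lambda_Z(\hat f)-\Lambda_Z(f)\|^2=O_P\Big(\frac p{n^{2/3}}+\frac{p^{s+1}}{n^s}\Big)=o_P(1).$$

PROOF. By Theorem 2.1, it suffices to show that

$$H^2(\hat f,f)+\int_{-1}^1(\hat f-f)^2\nu=O_P\big(n^{-2/3}+(p/n)^s\big). \tag{3.3}$$

We treat the positive half line. The other one is handled by changing $U_j$ to $-U_j$ and $\tau$ to $1-\tau$.

In both cases, we will write $r_j=U_j-y_j$ and condition in such a way that Lemma 3.1 applies to the $N$ positive residuals. Since $\nu$ is not random, (3.3) follows from the conditional Markov inequality once we show that

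$$n/N=O_P(1),\qquad\epsilon_s^2+\delta=O_P\big(n^{-1}+(p/n)^s\big),\qquad\delta^*=O_P(p/n). \tag{3.4}$$

Let $s=1$. We condition on $(\hat\eta,\sigma)$ and use Lemma 2.2(ii). The residual $r_j$ is positive if and only if $U_j>\beta_j$. So, by Lemma 2.4,

$$E\big|N-\#\{j:U_j>0\}\big|\le\sum_jE|F(\beta_j)-\tau|\le C(nV)^{1/2}=o(n).$$

Hence, $N/n\to1-\tau$ in probability. By the same lemma, $\epsilon_1^2\le N^{-1}\sum_j\min(y_j^2,1)=O_P(p/n)$. By Lemma 2.2(iii),

$$E\Big[\sum_jI_{\sigma_j=1,|y_j|>1}/\bar F(y_j)\Big]=\sum_j\Pr\{1<|\beta_j|<\infty\}\le V.$$

So, $\delta\le\delta^*=O_P(p/n)$, and (3.4) holds.

Let $s=2$. We first use an exchange argument which is standard for $D$-optimal designs. For $j\notin I$, let $\ell_j=x_j'(\sum_{i\in I}x_ix_i')^{-1}x_j$. In the design formed by the rows in $I\cup\{j\}$, the leverages add up to $q$, and row $j$ has leverage $\ell_j/(1+\ell_j)$. Deleting a row multiplies the determinant by one minus its leverage. By the choice of $I$, row $j$ has the smallest leverage. Thus, $\ell_j/(1+\ell_j)\le q/(|I|+1)$, and $\ell_j\le Cp/n$ for $n$ large.

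We have that $e_j=U_j-EU_1-W_j$, where $W_j=\sum_{i\in I}a_{ji}(U_i-EU_1)$ and $\sum_ia_{ji}^2=\ell_j$. So, $E[W_j^4]\le C(p/n)^2$. In the rest of the proof, sums are over $j\notin I$. Let $w_j$ be $W_j$ minus the average of the $W_j$. Then,

$$\sum_jw_j=0,\qquad\sum_jw_j^2=O_P(p),\qquad\sum_jw_j^4=O_P(p^2/n). \tag{3.5}$$

Let $d$ be the smallest sample $\tau$-quantile of the $U_j-w_j$. Then, $r_j=U_j-y_j$, where now $y_j=w_j+d$. Given $\{U_i:i\in I\}$, $d$ is the regression quantile for a single constant regressor and the independent errors $U_j-w_j$. By Lemma 2.2(ii), Lemma 3.1 applies conditionally on $\{U_i:i\in I\}$, $d$ and the signs of the $r_j$. Here, $N\sim(1-\tau)n/2$.

Let $a_n=p/n+n^{-1/2}$. Since $|f'|\le K$ and $\sum_jw_j=0$, the average of $F(x+w_j)$ is $F(x)+O(n^{-1}\sum_jw_j^2)$, uniformly in $x$. At each $x$, the empirical distribution function of the $U_j-w_j$ has this average as conditional mean, and it has conditional variance $O(1/n)$. Since $f$ is bounded below near zero, it follows that $d=O_P(a_n)$.

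In particular, $|d|\le1/2$ with probability tending to one, and then $|y_j|>1$ implies that $|w_j|>1/2$. By (3.5),

$$\delta=O_P(p^2/n^2),\qquad\delta^*\le m\delta=O_P(p/n),\qquad\sum_jy_j^2=O_P(na_n).$$

It remains to bound the linear term in $\epsilon_2$. If $|d|\le1/2$,

$$\Big|\sum_jy_jI_{r_j>0,|y_j|\le1}\Big|\le n|d|+2\sum_jw_j^2+\Big|\sum_jw_jI_{U_j>0}\Big|+\sum_j|w_j|I_{|U_j|\le|w_j|+|d|}.$$

The first two terms are $O_P(na_n)$. Given the $w_j$, the sum in the third term has mean zero and variance at most $\sum_jw_j^2$. If $|d|\le Aa_n$, the fourth term is bounded by the same sum with $Aa_n$ in place of $|d|$. The conditional mean of that sum is at most

$$2K\sum_j|w_j|(|w_j|+Aa_n)=O_P(na_n),$$

for each fixed $A$. Hence, $\epsilon_2=O_P(a_n)$, and (3.4) follows. $\square$

The sequences in Theorem 3.2 are arbitrary. So, the convergence is uniform over the designs, over $\theta_0$ and over $\mathcal F_s(K)$.

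COROLLARY 3.3. *Under the conditions of Theorem 3.2, let $0<\gamma<1$ and let $T_n:\mathbb R^p\to\mathbb R$ be measurable functions, which may depend on the design. Let $\hat c_n$ be the smallest $\gamma$-quantile of $T_n$ under $\Lambda_Z(\hat f)$. Then,*

$$\liminf_{n\to\infty}\Pr\{T_n(\hat\theta-\theta_0)\le\hat c_n\}\ge\gamma.$$

*If the level sets of each $T_n$ have Lebesgue measure zero, this probability converges to $\gamma$.*

PROOF. Let $c_n(\cdot)$ be the quantile function of $T_n(\hat\eta)$. By Theorem 3.2, there are numbers $\xi_n\to0$ such that $c_n(\gamma-\xi_n)\le\hat c_n\le c_n(\gamma+\xi_n)$, with probability tending to one. This gives the first claim. By Lemma 2.2(i), $\hat\eta$ has a Lebesgue density. So, in the second case, $T_n(\hat\eta)$ has a continuous distribution function, and the second claim follows. $\square$

The second case includes $T_n(\eta)=|a_n'\eta|$, for any nonzero $a_n\in\mathbb R^p$, and $T_n$ equal to any norm. No normalization has to be chosen, and no limit law has to exist. When there is a limit law, such as the one in Theorem 3.2 of Arcones (1999), the bootstrap converges to it, provided that $f\in\mathcal F_1(K)$.

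**4. The largest possible number of regressors.** In this section, we show that the exponents $1/2$ and $2/3$ in Theorem 3.2 belong to the problem and not to the histogram. We use Lemma 2.2(a) in Dasgupta and Gupta (2003), which implies the following. If $\Pi$ is the orthogonal projection onto a uniformly distributed subspace of dimension $k<N$ in $\mathbb R^N$, then for each $v\ne0$,

$$\Pr\{|\Pi v|^2\le k|v|^2/(2N)\}\le e^{-k/11}. \tag{4.1}$$

THEOREM 4.1. *Let $\tau=1/2$ and let $s\in\{1,2\}$. Suppose that:*

*(i) $K\ge K_0$, where $K_0$ is a universal constant.*

*(ii) $p_n\le n/2$ and $p_n/(n\log n)^{s/(s+1)}\to\infty$.*

*Then, there exist designs $Z$, with $n$ rows and $p_n$ columns, such that for each sequence of estimators $\tilde\Lambda_n=\tilde\Lambda_n(Y_1,\dots,Y_n)$,*

$$\liminf_{n\to\infty}\ \sup_{f\in\mathcal F_s(K),\ \theta_0}\Pr\{\|\tilde\Lambda_n-\Lambda_Z(f)\|\ge1/3\}\ge1/2.$$

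PROOF. Let $p_1=\min(\lfloor p/2\rfloor,\lfloor n^{3/4}\rfloor)$ and let $n_1=n-p+p_1\ge n/2$. Let $l_0=p_1/(25\log n)$ and let $l_1=n/(\log n)^2$. Denote by $\|k\|_0$ the number of nonzero coordinates of a vector $k$. For $n$ large, there exists an orthogonal projection $\Pi$ of rank $p_1$ in $\mathbb R^{n_1}$ such that

$$|\Pi k|^2\ge\frac{p_1}{2n}|k|^2,\qquad\text{for }k\in\{0,\pm1\}^{n_1}\text{ with }\|k\|_0\le l_0, \tag{4.2}$$

$$|v-\Pi v|^2\ge\frac14|v|^2,\qquad\text{for }v\in\{0,\pm1,\pm2\}^{n_1}\text{ with }\|v\|_0\le2l_1. \tag{4.3}$$

Indeed, by (4.1), a random projection fails with probability at most

$$(2n+1)^{l_0}e^{-p_1/11}+(4n+1)^{2l_1}e^{-n/44}\to0.$$

Let $Z$ be block diagonal. Its first block is the identity matrix of order $p-p_1$, and the columns of its second block form a basis of the range of $\Pi$.

Let $\varphi$ be the standard normal density. Define

$$\omega^2=150(n/p_1)\log n,\qquad\epsilon=\omega^{-s},\qquad\varphi_1(t)=c\,\varphi(t)(1+\epsilon\cos\omega t),$$

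where $c=(1+\epsilon e^{-\omega^2/2})^{-1}$. Then, $\varphi_1$ is a symmetric density and $c^n\to1$. For $n$ large, $\varphi_1\ge\varphi/3$, and $|\varphi_1^{(l)}(t)|$ is bounded by a universal multiple of $(1+t^2)\varphi(t)$, for $l\le s$. So, $\varphi$ and $\varphi_1$ belong to $\mathcal F_s(K_0)$.

First, we separate the two laws of the estimator. The first $p_1$ coordinates of $\hat\eta$ are $U_1,\dots,U_{p_1}$. The means of $\cos\omega U_1$ under $\varphi$ and under $\varphi_1$ differ by $(1+o(1))\epsilon/2$. By (ii), $p_1\epsilon^2\to\infty$. Hence, by the Chebyshev inequality,

$$\|\Lambda_Z(\varphi)-\Lambda_Z(\varphi_1)\|\to1. \tag{4.4}$$

Next, we show that the least squares residuals do not distinguish $\varphi$ from $\varphi_1$. Let $U$ be the vector of the last $n_1$ errors and let $R=U-\Pi U$. The likelihood ratio of $U$ is

$$L=c^{n_1}\sum_{k\in\{0,\pm1\}^{n_1}}(\epsilon/2)^{\|k\|_0}e^{i\omega k'U}.$$

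Under $\varphi$, $R$ and $\Pi U$ are independent. So, the likelihood ratio of $R$ is

$$E[L\mid R]=c^{n_1}\sum_ka_ke^{i\omega k'R},\qquad\text{where }a_k=(\epsilon/2)^{\|k\|_0}e^{-\omega^2|\Pi k|^2/2}.$$

The term $k=0$ of this sum is one. Since $\epsilon\le n^{-1/8}$, the terms with $\|k\|_0>l_1$ contribute at most $\sum_{l>l_1}(en\epsilon/l)^l\to0$. Let $X$ be the sum of the remaining terms. By (4.3), and using that $2a_ka_{\tilde k}\le a_k^2+a_{\tilde k}^2$,

$$E|X|^2\le\sum_{k,\tilde k}a_ka_{\tilde k}e^{-\omega^2|k-\tilde k|^2/8}\le\sum_{k\ne0}a_k^2\sum_{v\in\mathbb Z^{n_1}}e^{-\omega^2|v|^2/8}\le2\sum_{k\ne0}a_k^2,$$

for $n$ large. By (4.2),

$$\sum_{k\ne0}a_k^2\le\sum_{1\le l\le l_0}\big(ne^{-\omega^2p_1/(2n)}\big)^l+\sum_{l>l_0}(en\epsilon^2/l)^l.$$

In the first sum, the base is $n^{-74}$. In the second one, it is at most $en/(\omega^2l_0)=e/6$, and $l_0\to\infty$. So, both sums tend to zero. Therefore, $E[L\mid R]\to1$ in $L_1$, and the total variation distance between the two laws of $R$ tends to zero.

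Finally, let $\theta_0$ be random and independent of the errors, with $Z\theta_0$ distributed as $b$ times a standard normal vector on the column space of $Z$. The data consist of $R$ and of the projection of $Y$ on that space. Let $b\to\infty$, with $n$ fixed. Under either density, the total variation distance between the law of the data and the product of the laws of $R$ and $Z\theta_0$ tends to zero. So, we can choose $b=b_n$ such that the distance between the two laws of the data tends to zero.

By (4.4), the events $\{\|\tilde\Lambda_n-\Lambda_Z(\varphi)\|<1/3\}$ and $\{\|\tilde\Lambda_n-\Lambda_Z(\varphi_1)\|<1/3\}$ are disjoint for $n$ large. Hence, one of them has probability at most $1/2+o(1)$ under its own density. The same is then true for some non-random value of $\theta_0$. $\square$

Theorems 3.2 and 4.1 leave a gap of a factor $(\log n)^{s/(s+1)}$, which we have not closed. Theorem 4.1 concerns the law of the whole vector $\hat\theta$. It does not exclude that the law of a single contrast can be estimated for larger $p$.
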